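# Bias Correction in Nested Simulation Under Latin Hypercube Sampling: Minimax Rates, Independent Sections, and Dimension-Free Cumulant Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latin hypercube sampling (LHS) lowers the inner-level variance in nested simulation, but it has been observed to defeat the jackknife. We determine how much bias correction is possible under LHS. Each of $K$ scenarios receives $N$ inner points, arranged as $I$ independent Latin hypercubes. The target is $\mathbb E g(L)$, where $L$ is the conditional mean of a bounded output and $g$ has $s$ bounded derivatives. If $\sigma^2\ge I/N$ bounds the non-additive inner variance, the minimax mean squared error (MSE) has exact order
$$\frac1K+\Big(\frac{\sigma^2}{N\log K}\Big)^{s}+\Big(\frac{\sigma^2}{N^{I}}\Big)^{2\min\{1,\,s/(I+1)\}},$$
with constants that depend only on $s$, in every dimension. With one hypercube per scenario and a budget $T=KN$, no estimator improves on $T^{-2/3}$, even for the Sobol' index numerator. For smooth $g$, each further hypercube removes exactly one order of bias. The rate is attained by evaluating a smoothed $g$ at a complex combination of the hypercube means. The analysis rests on a zero-free region for multidimensional permanents whose radius does not depend on the dimension.

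## 1 Introduction

Nested simulation estimates a functional of a conditional expectation $L=\mathbb E(\mathcal Y\mid X)$ from $K$ outer scenarios with $N$ inner observations each. Examples include portfolio risk measures and the Sobol' index numerator $V=\operatorname{Var}(L)$. The standard estimator has bias of order $1/N$, which limits its MSE to order $T^{-2/3}$ under a budget $T=KN$ (Gordy and Juneja, 2010).

Under crude Monte Carlo (CMC) this limit can be overcome. Sun et al. (2011) gave an unbiased estimator of $V$, and Liang et al. (2024) reached $T^{-4/5}$ for more general functionals by jackknifing. Richardson extrapolation removes further orders of bias (Giorgi et al., 2020). All of these methods use the independence of the inner observations.

LHS (McKay et al., 1979) gives up that independence in order to remove the additive part of the variance (Stein, 1987). Zhang and Chen (2026) studied the two techniques together. They found that LHS helps the standard estimator of $V$ but spoils three bias-corrected estimators, and they asked for designs that keep the variance reduction while controlling the dependence. Their findings leave open whether the conflict lies in those estimators or in the data.

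In this paper we show that it lies in the data, and we measure it exactly. We split the inner sample into $I$ independent Latin hypercubes, so that $I=1$ is ordinary LHS and $I=N$ is CMC. Theorem 1 gives the minimax MSE for all $K$, $N$ and $I$ at once. For smooth functionals the best rate is $T^{-2I/(2I+1)}$. For Lipschitz functionals and arbitrarily many scenarios, the best accuracy is $N^{-I/(I+1)}$. Hence about $\log N$ hypercubes are necessary and sufficient to match the accuracy $1/N$ of CMC. The lower bound also covers sequential procedures and other stratified inner designs.

The upper bound uses the characteristic function of an LHS mean at frequencies where it is exponentially small, so normal approximation (Owen, 1992; Loh, 1996) does not suffice. This function is a multidimensional permanent. Barvinok (2017) showed that a $d$-dimensional permanent does not vanish when its entries lie within a distance of order $1/d$ from one. We replace this distance by an absolute constant, which makes all our bounds independent of the number of inputs.

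The closest minimax results concern independent inner samples. For binomial mixtures in Wasserstein distance, Tian et al. (2017) found the accuracy $1/N$, and Vinayak et al. (2019) found $(N\log K)^{-1/2}$. These correspond to $s=1$ and $I=N$ below. Jiao and Han (2020) analyzed the jackknife in the binomial model through approximation theory. Work on nested quasi-Monte Carlo, such as Bartuska et al. (2026), obtains faster rates from regularity of the integrand, which we do not assume.

Section 2 fixes the setting. Section 3 gives the dimension-free bounds for LHS, Section 4 gives the minimax results, and Section 5 concludes. Proofs are in the appendices.

## 2 Review of Latin Hypercube Sampling and Nested Simulation

Throughout, $[n]=\{1,\dots,n\}$, $\mathrm i$ is the imaginary unit, and $\|\cdot\|$ is the $L^2$ norm under the uniform law. The positive constants $c,C$ are absolute unless they carry a subscript.

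### 2.1 Latin Hypercube Sampling

A Latin hypercube of size $n$ in $[0,1)^d$ consists of points $Z_1,\dots,Z_n$ with coordinates $Z_{ij}=(\pi_j(i)-U_{ij})/n$. The $\pi_j$ are uniform permutations of $[n]$, the $U_{ij}$ are uniform on $(0,1]$, and all are independent. The intervals $[(y-1)/n,y/n)$ are called strata, and their products are called cells.

For $\phi\in L^2$, let $\sum_{A\subseteq[d]}\phi_A$ be the functional ANOVA decomposition of the cell averages of $\phi$, and put $\mu=\phi_\emptyset$. Define the residual and its variance by
$$r=\phi-\mu-\sum_{j=1}^d\phi_{\{j\}},\qquad \sigma_n^2(\phi)=\|r\|^2 .$$
Every stratum is visited once, so the mean $Y=n^{-1}\sum_i\phi(Z_i)$ satisfies
$$Y-\mu=\frac1n\sum_{i=1}^n r(Z_i).\tag{1}$$
Owen's (1997) variance bound, applied to $r$, gives $\operatorname{Var}(Y)\le\sigma_n^2(\phi)/(n-1)$ for $n\ge2$.

### 2.2 Nested Simulation with Independent Sections

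Let $\mathcal Y=f(X,Z)$, where $X$ and $Z$ are independent and uniform on unit cubes and $Z$ has dimension $d$. Write $L(x)=\mathbb E f(x,Z)$. The targets are
$$\theta_g=\mathbb E\,g(L(X)),\qquad V=\operatorname{Var}(L(X)).$$

The *sectioned design* draws $K$ independent scenarios $X_i$. In each scenario it evaluates $f$ on $I$ fresh, independent Latin hypercubes of size $n$, called sections. Thus $N=In$. The section means are $Y_{i1},\dots,Y_{iI}$. The case $I=1$ is the one used in the bias calculations of Zhang and Chen (2026).

Let $\mathcal F_n(\sigma)$ be the class of measurable models with $|f|\le1$ and $\sigma_n(f(x,\cdot))\le\sigma$ for all $x$. For $\sigma=1$ it contains every model bounded by one.

For an integer $s\ge1$, let $\mathcal G_s$ consist of the functions $g:\mathbb R\to\mathbb R$ such that $g^{(s-1)}$ is Lipschitz and $\|g^{(j)}\|_\infty\le1$ for $0\le j\le s$. Only the values on $[-1,1]$ affect $\theta_g$. Up to scaling, $s=1$ covers the expected excess loss $\mathbb E(L-a)_+$, and every $s$ covers the moments of $L$. The minimax MSE is
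$$\mathcal E_s=\sup_{g\in\mathcal G_s}\ \inf_{\widehat\theta}\ \sup_{f\in\mathcal F_n(\sigma)}\mathbb E(\widehat\theta-\theta_g)^2,$$
where $\widehat\theta$ may use all inputs and outputs of the sectioned design.

## 3 Cumulants of Latin Hypercube Means in Any Dimension

Two points of a Latin hypercube satisfy $\mathbb E\phi(Z_1)\phi(Z_2)=\sum_A(1-n)^{-|A|}\|\phi_A\|^2$ for real $\phi$. Our first result shows that high-order interactions are damped in the same way for $k$ points. The proof is in Appendix A.1.

**Proposition 1.** *Let $1\le k\le n$ and $\rho=\min\{1,9k/n\}$. For all complex $\phi_1,\dots,\phi_k\in L^2$,*
$$\Big|\mathbb E\prod_{i=1}^k\phi_i(Z_i)\Big|\le\prod_{i=1}^k\Big(\sum_{A\subseteq[d]}\rho^{|A|}\|\phi_{i,A}\|^2\Big)^{1/2}.$$

With $\rho=1$ this is the permanent inequality of Carlen et al. (2006), in the multidimensional form of Roos (2019). For $d=1$ and centered functions, gains of this type are due to Roos (2015) and Han and Niles-Weed (2024). The new feature is a form of the gain that multiplies across coordinates.

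Proposition 1 makes the expansion of $\mathbb E\prod_i(1+w(Z_i))$ converge geometrically when $w$ is small and has no main effects. A complex version of Sinkhorn scaling removes the main effects. This gives the next result, proved in Appendix A.2.

**Proposition 2.** *For all $n$ and $d$, if $z:[0,1)^d\to\mathbb C$ is measurable and $|z-1|\le1/250$, then $\mathbb E\prod_{i=1}^nz(Z_i)\ne0$.*

For an array $z$ on $[n]^d$, this expectation is $(n!)^{1-d}$ times the permanent of $z$. Proposition 2 therefore removes the decay in $d$ from the radius in Theorem 3.1 of Barvinok (2017).

Zero-free regions yield cumulant bounds by a classical argument. Appendix A.3 carries it out while retaining the residual variance.

**Proposition 3.** *There is an absolute constant $C_0$ such that, for all $n$ and $d$ and every real $\phi$ with $|\phi|\le1$,*
$$\mathbb E e^{\zeta(Y-\mu)}=\exp\sum_{k\ge2}a_k\zeta^k\quad\text{for complex }|\zeta|\le n/C_0,\qquad |a_k|\le n\,\sigma_n^2(\phi)\,(C_0/n)^k .$$

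The cumulants $k!\,a_k$ thus obey the bounds for a mean of $n$ independent bounded variables with variance $\sigma_n^2(\phi)$, even when $d$ is much larger than $n$.

## 4 Minimax Rates for Nested Simulation Under Latin Hypercube Sampling

Throughout this section, $K\ge2$ and $1/n\le\sigma^2\le1$. Define
$$h=\Big(\frac{\sigma^2}{N^I}\Big)^{1/(I+1)},\qquad \mathcal R_s=\frac1K+\Big(\frac{\sigma^2}{N\log K}\Big)^s+h^{2\min\{s,\,I+1\}}.\tag{2}$$
Since $N\sigma^2\ge1$, we have $1/N\le h\le1$. The main result follows from Propositions 4 and 6 below.

**Theorem 1.** *For all $d,n,I\ge1$, $K\ge2$ and $1/n\le\sigma^2\le1$,*
$$c_s\mathcal R_s\le\mathcal E_s\le C_s\mathcal R_s .$$

The first term of (2) is the outer sampling error. The second is the cost of removing inner noise, and LHS reduces it through $\sigma$. The third is a worst-case floor that no number of scenarios can lower.

### 4.1 Rate-Optimal Estimators

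Define complex weights $\omega_1,\dots,\omega_I$ by factoring the truncated exponential series, and combine the section means with them:
$$\prod_{l=1}^I(1+\omega_l\zeta)=\sum_{k=0}^I\frac{\zeta^k}{k!},\qquad W_i=\sum_{l=1}^I\omega_lY_{il}.$$
Taking logarithms near $\zeta=0$ gives
$$\sum_l\omega_l=1,\qquad \sum_l\omega_l^k=0\quad(2\le k\le I).\tag{3}$$
Given the scenario, $W_i$ therefore has mean $L(X_i)$, and its cumulants of orders $2,\dots,I$ vanish.

For $I=2$ the weights are $(1\pm\mathrm i)/2$, and $\operatorname{Re}W_i^2=Y_{i1}Y_{i2}$ is the pick–freeze product. This case is a form of Stefanski's (1989) device of cancelling Gaussian noise with imaginary noise.

To evaluate $g$ at $W_i$ we first smooth it. Fix a real, even, smooth function $\chi$ that is supported in $(-1,1)$ and equals one near zero. For complex $w$, put
$$\psi(w)=\frac1{2\pi}\int\chi(t)e^{\mathrm itw}\,dt,\qquad g_\tau(w)=\int\tau\psi(\tau(w-y))\,g(y)\,dy .$$
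The complex-weight (**CW**) estimator is
$$\widehat\theta_{\rm CW}=\frac1K\sum_{i=1}^K\operatorname{Re}g_\tau(W_i),\qquad \tau=\frac1{48C_0}\min\Big\{\frac1h,\ \frac{\sqrt{N\log K}}{\sigma}\Big\}.\tag{4}$$
It uses only the section means and does not depend on $s$. The following bound is proved in Appendix B.1.

**Proposition 4.** *For $f\in\mathcal F_n(\sigma)$ and $g\in\mathcal G_s$, $\operatorname{MSE}(\widehat\theta_{\rm CW})\le C_s\mathcal R_s$.*

The same bound holds when the scenarios themselves form a Latin hypercube. The expectation is unchanged, and by Owen's bound the variance grows by at most the factor $K/(K-1)$.

When $g$ is smooth enough, the higher-order jackknife of Schucany et al. (1971) is also optimal, provided that it deletes whole independent sections. Let $G_m$ be the average of $g(m^{-1}\sum_{l\in B}Y_{il})$ over all scenarios $i$ and all $B\subseteq[I]$ of size $m$. The jackknife (**JK**) estimator is
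$$\widehat\theta_{\rm JK}=\sum_{m=1}^I\lambda_mG_m,\qquad\lambda_m=\frac{(-1)^{I-m}m^I}{m!\,(I-m)!}.$$
Its error is bounded in Appendix B.2.

**Proposition 5.** *If $s\ge2I$, $f\in\mathcal F_n(\sigma)$ and $g\in\mathcal G_s$, then $\operatorname{MSE}(\widehat\theta_{\rm JK})\le C_s(K^{-1}+\sigma^4N^{-2I})$.*

### 4.2 Limits of Bias Correction

Call a procedure *$(K,n,I)$-stratified* if it uses at most $K$ scenarios and, in each scenario, at most $I$ inner points whose first coordinate lies in any one stratum. It may be randomized and sequential, and it may process its data in any way.

The sectioned design is of this type. So are $I$ randomizations of any $n$-point net or lattice rule whose first coordinate is stratified. The next result is proved in Appendix B.3.

**Proposition 6.** *There is a $g\in\mathcal G_s$, depending on $K,n,I$ and $\sigma$, for which every $(K,n,I)$-stratified procedure has worst-case MSE at least $c_s\mathcal R_s$ over $\mathcal F_n(\sigma)$.*

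**Illustrative example.** Let $I=1$ and $\sigma=1$. In one model, each scenario assigns an independent fair sign to every stratum, so that $V=1/N$. In another, the signs fluctuate rapidly within the strata, so that $V$ is nearly zero. With one point per stratum, both models produce independent fair signs.

For larger $I$, independent stratum means make the law of $L$ too smooth to give the sharp bound. The proof couples the strata through a Riesz product.

### 4.3 Budget Allocation and the Sobol' Index Numerator

Minimizing (2) subject to $KN\le T$ gives Table 1. In each row the optimal $N$ is of order $T$ times the MSE. Once $I\ge2$ and $I>s/2$, the sectioned design attains the CMC rate, with the residual variance in place of the full inner variance.

**Table 1.** Minimax MSE as $T\to\infty$, for fixed $s$ and $\sigma$.

| Inner design | MSE | Attained by |
|---|---|---|
| $I=1$ and $s=1$ | $(\sigma^2/T)^{1/2}$ | CW |
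| Fixed $I\le s/2$ | $\sigma^{4/(2I+1)}\,T^{-2I/(2I+1)}$ | CW, JK |
| Fixed $I\ge2$ with $I>s/2$ | $(\sigma^2/(T\log T))^{s/(s+1)}$ | CW |
| CMC ($n=1$, $\sigma=1$) | $(T\log T)^{-s/(s+1)}$ | CW |

The Sobol' numerator is quadratic, so its transition occurs between one and two sections. The proof is in Appendix B.4.

**Proposition 7.** *Up to absolute constants, the minimax MSE for $V$ over $\mathcal F_n(\sigma)$ is $K^{-1}+\sigma^4N^{-2}$ if $I=1$, and $K^{-1}$ if $I\ge2$. The lower bounds hold for all $(K,n,I)$-stratified procedures.*

With a single inner hypercube, the uncorrected estimator is therefore already minimax. This is compatible with the faster first-order rates of Zhang and Chen (2026). Those rates use the $K^{-3}$ variance of outer stratification, which requires a smooth conditional mean.

## 5 Conclusions

The number of independent inner hypercubes determines how much bias can be removed. One hypercube permits no improvement in rate, and $I$ hypercubes permit bias of order $N^{-I}$. Once $I\ge2$ exceeds half the smoothness of the functional, variance reduction and bias correction are fully compatible. These conclusions hold uniformly in the dimension.

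The results concern bounded outputs and worst-case models. Table 1 assumes equal inner sample sizes, and multilevel allocations (Giles and Haji-Ali, 2019) can do better in terms of $T$. We have not optimized the constants or tested the estimators numerically. Natural next problems are loss probabilities, where $g$ is discontinuous, and a data-driven choice of $\tau$.

## A Proofs in Section 3

Given the permutations, the $Z_i$ are independent and uniform on their cells. In Propositions 1 and 2 we may therefore replace each function by its cell averages and work on $[n]^d$.

### A.1 Proof of Proposition 1

We write $|v|$ for the Euclidean norm of a vector.

**Lemma 1.** *Let $M$ be a $k$-linear form with nonnegative coefficients such that $M(v_1,\dots,v_k)\le\prod_i|v_i|$ for nonnegative vectors. Then $|M^{\otimes d}(v_1,\dots,v_k)|\le\prod_i|v_i|$ for all complex vectors.*

*Proof.* By the triangle inequality we may take the vectors nonnegative. Fix the first $d-1$ coordinates $x_i'$ of each index. Summing over the last coordinates gives at most $\prod_i|v_i(x_i',\cdot)|$. The vector $x'\mapsto|v_i(x',\cdot)|$ has norm $|v_i|$, so induction on $d$ finishes the proof. ∎

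Let $D(\phi_1,\dots,\phi_k)=\mathbb E\prod_i\phi_i(\pi(i))$ for a uniform permutation $\pi$ of $[n]$. The form to be bounded is $D^{\otimes d}$. Theorem 1.1 of Carlen et al. (2006) states that $|D|\le\prod_i\|\phi_i\|$ for $k=n$. Padding with constant functions extends this to $k\le n$. Lemma 1 then settles the case $\rho=1$, so assume $\rho=9k/n<1$.

*Step 1: rewriting $D$.* Write $(1+u)e^{-u}=\sum_mc_mu^m/m!$, where $c_m=(-1)^m(1-m)$. Let $w_1,\dots,w_\ell$ be centered functions on $[n]$, and put $u_y=\sum_it_iw_i(y)$. Since $\sum_yu_y=0$, we have $\prod_y(1+u_y)=\prod_y(1+u_y)e^{-u_y}$. Comparing coefficients of $t_1\cdots t_\ell$ gives
$$\sum_{x_1,\dots,x_\ell\ \rm distinct}\ \prod_iw_i(x_i)=\sum_{x\in[n]^\ell}\ \prod_{y=1}^nc_{m_y(x)}\prod_iw_i(x_i),\tag{A.1}$$
where $m_y(x)$ counts the entries of $x$ equal to $y$.

For $\phi=a+w$ with $a$ constant and $w$ centered, define a vector $J\phi$ on $\{0,\dots,n\}$ by $J\phi(0)=a$ and $J\phi(y)=\sqrt{\rho/n}\,w(y)$. Then $|J\phi|^2=|a|^2+\rho\|w\|^2$. Expanding $\prod_i(a_i+w_i)$ and applying (A.1) gives $D(\phi_1,\dots,\phi_k)=M(J\phi_1,\dots,J\phi_k)$, where $M$ has coefficients
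$$M(x)=\Big(\frac n\rho\Big)^{\ell/2}\frac{(n-\ell)!}{n!}\prod_{y=1}^nc_{m_y(x)},\qquad \ell=\#\{i:x_i\ne0\}.$$
Let $M_+$ be the form with coefficients $|M(x)|$. We show that it satisfies the hypothesis of Lemma 1.

*Step 2: terms of order $\ell$.* Let $B_\ell$ be the symmetric $\ell$-linear form on $\mathbb R^n$ with coefficients $\prod_y|c_{m_y(x)}|$. Note that $B_1=0$. Put
$$F(u)=\sum_m|c_m|\frac{u^m}{m!}=2+(u-1)e^u .$$
For $u\ge0$ we have $F'(u)=ue^u\le\frac32ue^{3u^2/4}$, because $u-3u^2/4\le1/3<\log(3/2)$. Hence $F(u)\le e^{3u^2/4}$.

For a nonnegative unit vector $v$, the number $B_\ell(v,\dots,v)/\ell!$ is the coefficient of $t^\ell$ in $\prod_yF(tv_y)$. It is therefore at most $t^{-\ell}e^{3t^2/4}$ for every $t>0$. By Banach's (1938) theorem, a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. Taking $t^2=2\ell/3$ shows that $B_\ell$ has norm at most $\ell!\,(3e/(2\ell))^{\ell/2}$.

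After multiplication by the prefactor in $M$, this bound becomes
$$\beta_\ell=\binom n\ell^{-1}\Big(\frac{3en}{2\rho\ell}\Big)^{\ell/2}.$$
Using $\binom k\ell/\binom n\ell\le(k/n)^\ell$ and $\binom n\ell\ge(n/\ell)^\ell$, we obtain
$$\binom k\ell\beta_\ell^2\le\Big(\frac{3ek}{2\rho n}\Big)^\ell=\Big(\frac e6\Big)^\ell\le2^{-\ell}.\tag{A.2}$$

*Step 3: summing over orders.* Take nonnegative vectors $(a_i,v_i)\in\mathbb R\times\mathbb R^n$. By homogeneity and continuity we may assume $a_i=1$. Put $P=\prod_i(1+|v_i|^2)^{1/2}$. By Cauchy–Schwarz and (A.2),
$$M_+\le1+\sum_{|S|\ge2}\beta_{|S|}\prod_{i\in S}|v_i|\le1+\Big[\frac12\Big(P^2-1-\sum_i|v_i|^2\Big)\Big]^{1/2}.$$
Now $\sum_i|v_i|^2\ge2\log P$. Also $P^2-1-2\log P\le2(P-1)^2$ for $P\ge1$, as differentiation shows. Thus $M_+\le P$, as required.

*Step 4: tensor powers.* By multilinearity, $D^{\otimes d}(\phi_1,\dots,\phi_k)=M^{\otimes d}(J^{\otimes d}\phi_1,\dots,J^{\otimes d}\phi_k)$. Take absolute values termwise and apply Lemma 1 to $M_+$. The proposition follows because $|J^{\otimes d}\phi|^2=\sum_A\rho^{|A|}\|\phi_A\|^2$. ∎

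### A.2 Proof of Proposition 2

*Step 1: no main effects.* Suppose that $v_A=0$ for $|A|\le1$ and that $\|v\|\le1/50$. Exchangeability and Proposition 1 give
$$\Big|\mathbb E\prod_{i=1}^n(1+v(Z_i))-1\Big|\le\sum_{k=2}^n\binom nk\Big(\frac{9k}n\|v\|\Big)^k\le\sum_{k\ge2}\Big(\frac{9e}{50}\Big)^k\le\frac12 .\tag{A.3}$$

*Step 2: scaling.* Let $\delta=1/250$ and $w=z-1$. In this step expectations refer to a single uniform point $x\in[n]^d$. Let $\mathcal K$ be the compact convex set of tuples $(b_1,\dots,b_d)$ of centered complex functions on $[n]$ with $\sum_j\|b_j\|^2\le9\delta^2$. For such a tuple put
$$H=\prod_j(1+b_j(x_j)),\qquad H_{-j}=\prod_{l\ne j}(1+b_l(x_l)),\qquad\gamma_j=\mathbb E(wH_{-j}\mid x_j).$$
By independence, $\|H\|^2$ and $\|H_{-j}\|^2$ are at most $e^{9\delta^2}$. Hence $|\gamma_j|\le1.01\delta$.

We claim that $\Gamma=(\sum_j\operatorname{Var}\gamma_j)^{1/2}$ is at most $2\delta$. If $\Gamma>0$, let $q_j=\overline{(\gamma_j-\mathbb E\gamma_j)}/\Gamma$, and consider the polynomial
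$$G(\zeta)=\mathbb E\Big[w\prod_j(1+b_j+\zeta q_j)\Big].$$
Then $G'(0)=\sum_j\mathbb E(\gamma_jq_j)=\Gamma$. On $|\zeta|=1$,
$$|G(\zeta)|\le\delta\exp\Big(\frac12\sum_j\|b_j+\zeta q_j\|^2\Big)\le\delta e^{(1+3\delta)^2/2}\le2\delta .$$
Cauchy's estimate proves the claim.

Put $\eta_j=1/(1+\gamma_j)$ and $b_j'=\eta_j/\mathbb E\eta_j-1$. On the disc of radius $0.01$, the map $\gamma\mapsto1/(1+\gamma)$ is $1.03$-Lipschitz and stays within $0.02$ of one. Hence $\|b_j'\|\le1.1(\operatorname{Var}\gamma_j)^{1/2}$, and $b\mapsto b'$ maps $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point. At that point
$$\mathbb E(zH\mid x_j)=(1+b_j)(1+\gamma_j)$$
is constant for every $j$.

*Step 3: conclusion.* We have $\|zH-1\|\le(e^{9\delta^2}-1)^{1/2}+1.01\delta\le4.1\delta$ and $|\mathbb E(zH)|\ge0.99$. So $v=zH/\mathbb E(zH)-1$ meets the conditions of Step 1, and (A.3) gives $\mathbb E\prod_i(zH)(Z_i)\ne0$. The factor $\prod_iH(Z_i)=\prod_j\prod_y(1+b_j(y))$ is not random. Therefore $\mathbb E\prod_iz(Z_i)\ne0$. ∎

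### A.3 Proof of Proposition 3

Write $\sigma=\sigma_n(\phi)$. The residual need not be bounded uniformly in $d$, so we first show that
$$\mathbb E\big(r^2e^{|r|/4}\big)\le C\sigma^2 .\tag{A.4}$$
We use the stopping argument of Ottaviani and Hoffmann-Jørgensen.

The main effects $\phi_{\{j\}}$ are independent, centered and bounded by $2$, and their variances sum to at most one. Let $U$ be any sum of distinct main effects. Chebyshev's inequality gives $\mathbb P(|U|\le2)\ge3/4$. The bound $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{|U|/2}\le2e^{1/4}$.

Let $B$ be the event that some partial sum $\phi_{\{1\}}+\dots+\phi_{\{j\}}$ exceeds $5$ in absolute value. Outside $B$ we have $|r|\le7$. On $B$, condition on the first such $j$ and on the first $j$ coordinates, and let $U$ be the sum of the remaining main effects.

If $|U|\le2$, then $|r|>5-2-2=1$. Hence $\frac34\mathbb P(B)\le\mathbb P(|r|>1)\le\sigma^2$. Also $|r|\le9+|U|$ on $B$, so $\mathbb E(e^{|r|/2};B)\le C\,\mathbb P(B)$. Since $r^2e^{|r|/4}\le Ce^{|r|/2}$, this proves (A.4).

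Because $r$ is centered, (A.4) gives $\mathbb Ee^{\lambda r}\le e^{C\sigma^2}$ for real $|\lambda|\le1/4$. Let $S=n(Y-\mu)$ and $|\zeta|\le1/300$. Proposition 2, applied to $z=e^{\zeta\phi}$, shows that $\mathbb Ee^{\zeta S}\ne0$. This function therefore has an analytic logarithm $G$ near the closed disc, with $G(0)=G'(0)=0$. By (1) and Proposition 1 with $k=n$,
$$\operatorname{Re}G(\zeta)\le\log\mathbb E\prod_ie^{(\operatorname{Re}\zeta)r(Z_i)}\le\frac n2\log\mathbb Ee^{2(\operatorname{Re}\zeta)r}\le Cn\sigma^2 .$$
By the Borel–Carathéodory inequality, the $k$th Taylor coefficient of $G$ has modulus at most $2Cn\sigma^2300^k$. Replace $\zeta$ by $\zeta/n$ and take $C_0\ge300$ large enough. ∎

## B Proofs in Section 4

### B.1 Proof of Proposition 4

*Step 1: the weights.* For $|\zeta|\le(I+1)/6$,
$$\sum_{k>I}\frac{|\zeta|^k}{k!}\le2\Big(\frac e6\Big)^{I+1}<e^{-(I+1)/6}\le|e^\zeta| .$$
The truncated exponential thus has no zero in this disc, and $|\omega_l|\le6/I$.

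*Step 2: moments.* Condition on a scenario and put $\Delta=W-L=\sum_l\omega_l(Y_l-L)$. Then $|\Delta|\le12$. Let $A=12C_0$. The sections are independent, so Proposition 3 and (3) give, for $|\zeta|\le N/A$,
$$\mathbb Ee^{\zeta\Delta}=\exp\sum_{k>I}a_k\Big(\sum_l\omega_l^k\Big)\zeta^k,\qquad\Big|a_k\sum_l\omega_l^k\Big|\le N\sigma^2\Big(\frac A{2N}\Big)^k .$$
We have $Nh\ge1$ and $(Nh)^{I+1}=N\sigma^2$. On $|\zeta|=1/(Ah)$ the exponent therefore has modulus at most $2^{-I}$. Cauchy's estimates yield
$$\mathbb E\Delta^k=0\quad(1\le k\le I),\qquad|\mathbb E\Delta^k|\le2\,k!\,(Ah)^k\quad(k>I).\tag{B.1}$$

Next, $|\Delta|$ is at most the largest of the four sums $\pm\operatorname{Re}\Delta\pm\operatorname{Im}\Delta$. Each is a real combination of the $Y_l-L$ with coefficients bounded by $12/I$. By (4), $2\tau\le N/(2A)$, so Proposition 3 gives
$$\mathbb Ee^{2\tau|\Delta|}\le4\exp(8A^2\tau^2\sigma^2/N)\le4\sqrt K .\tag{B.2}$$

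*Step 3: smoothing.* On the real line $\psi$ is a Schwartz function with integral one and vanishing higher moments. Taylor's theorem gives $\|g_\tau-g\|_\infty\le C_s\tau^{-s}$. The function $g_\tau$ is entire of exponential type at most $\tau$, and its derivatives of order at most $s$ are bounded on $\mathbb R$ by $\int|\psi|$. Bernstein's inequality $\|G'\|_\infty\le\tau\|G\|_\infty$ for such functions yields
$$\|g_\tau^{(k)}\|_\infty\le C\tau^{k-j}\qquad(0\le j\le\min\{k,s\}).\tag{B.3}$$

*Step 4: bias and variance.* Let $q=\min\{s,I+1\}$ and expand $g_\tau$ about $L$. Since $Ah\tau\le1/4$, (B.1) and (B.3) give
$$|\mathbb Eg_\tau(W)-g(L)|\le C_s\tau^{-s}+C\sum_{k>I}\tau^{k-q}(Ah)^k\le C_s(\tau^{-s}+h^q).$$
The same expansion, with $j=\min\{k,s\}$ in (B.3), gives $|g_\tau(W)|\le C(e^{|\Delta|}+\tau^{-s}e^{\tau|\Delta|})$. By (B.2), $\mathbb E|g_\tau(W)|^2\le C(1+\tau^{-2s}\sqrt K)$.

Both bounds are uniform in the scenario. Hence the MSE is at most $C_s(K^{-1}+\tau^{-2s}+h^{2q})$. By (4) and $h\le1$, this is at most $C_s\mathcal R_s$. ∎

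### B.2 Proof of Proposition 5

Condition on a scenario, and let $\bar Y_m$ be the mean of $m$ sections. Its $k$th cumulant is $m^{1-k}k!\,a_k$.

For $2\le k\le2I$, the moment $\mathbb E(\bar Y_m-L)^k$ is a sum over partitions of $[k]$ without singletons. Consider a partition with $b$ blocks and put $j=k-b$, so that $j\ge k/2$. It contributes $m^{-j}$ times a number that does not depend on $m$. By Proposition 3, this number has modulus at most $C_s\sigma^2n^{-j}$.

Expand $g(\bar Y_m)$ about $L$ to degree $2I-1$. The expected remainder is bounded by $\mathbb E(\bar Y_m-L)^{2I}\le C_s\sigma^2n^{-I}$. Taking $I$th finite differences of $m^{I-j}$ shows that $\sum_m\lambda_m=1$ and that $\sum_m\lambda_mm^{-j}=0$ for $1\le j<I$. Only terms with $j\ge I$ remain, so the bias is at most $C_s\sigma^2N^{-I}$.

Each scenario contributes a statistic bounded by $C_s$, so the variance is at most $C_s/K$. ∎

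### B.3 Proof of Proposition 6

Put $m=\lfloor n\sigma^2\rfloor\ge n\sigma^2/2$. Call the first $m$ strata of the first inner coordinate *active*. For $\xi\in[-1,1]^m$ let $\Lambda=n^{-1}\sum_y\xi_y$.

For a law $\Pi$ of $\xi$, let $P_\Pi$ be the law of an $m\times I$ array of signs that, given $\xi\sim\Pi$, are independent with mean $\xi_y$ in row $y$.

**Lemma 2.** *Suppose that $P_{\Pi_+}$ and $P_{\Pi_-}$ are within $1/(2K)$ in total variation. Then every $(K,n,I)$-stratified procedure for $\theta_g$ has worst-case MSE at least $\frac1{16}(\mathbb E_+g(\Lambda)-\mathbb E_-g(\Lambda))^2$ over $\mathcal F_n(\sigma)$. The same holds for $V$, with $\operatorname{Var}_\pm\Lambda$ in place of $\mathbb E_\pm g(\Lambda)$.*

*Proof.* Let $H$ be a multiple of $n$, and divide the outer and inner domains into cubes of side $1/H$. Build a random model $f_H$ as follows. Give each outer cube an independent $\xi\sim\Pi$. For that outer cube, give each inner cube in active stratum $y$ an independent sign with mean $\xi_y$. Set $f_H=0$ on the inactive strata.

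Every realization lies in $\mathcal F_n(\sigma)$, because $\|f_H(x,\cdot)\|^2=m/n\le\sigma^2$. In each outer cube, $\mathbb E(L-\Lambda)^2\le H^{-d}$. By the law of large numbers, $\theta_g$ and $V$ converge in probability to $\mathbb E_\Pi g(\Lambda)$ and $\operatorname{Var}_\Pi\Lambda$ as $H\to\infty$.

Now run the procedure against an ideal oracle, which draws a fresh $\xi$ for each new scenario and a fresh sign for each new active point. The run is finite. So, with probability tending to one, its distinct scenarios lie in distinct cubes, as do the distinct inner points of each scenario. The run against $f_H$ can be coupled to agree with the ideal run on this event.

The ideal transcript is a function of the procedure's own randomness and of $K$ independent arrays with law $P_\Pi$. The transcripts under $\Pi_+$ and $\Pi_-$ are therefore within $1/2+o(1)$ in total variation.

Let $\epsilon$ be the gap between the two limiting targets. Under one of the two laws, the estimate misses its limiting target by at least $\epsilon/2$ with probability at least $1/4-o(1)$. The worst-case MSE dominates the average over $f_H$, so letting $H\to\infty$ proves the lemma. ∎

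We treat the three terms of (2) separately and take the function $g$ that belongs to the largest. For $t\ge1$, every function $x\mapsto t^{-s}\cos(tx+a)$ lies in $\mathcal G_s$.

*The third term.* Let $\varepsilon_1,\dots,\varepsilon_{I+1}$ be independent fair signs, let $\eta$ be their average, and let $\pi$ be the law of $\eta$. The product $Q=\prod_j\varepsilon_j$ is a function of $\eta$. It is orthogonal to all polynomials in $\eta$ of degree at most $I$.

For $t\ge1$ put $\kappa(\eta)=\mathrm i^{-(I+1)}Qe^{\mathrm it\eta/n}$. Then $|\kappa|=1$, and
$$\delta:=\mathbb E\kappa=\sin^{I+1}\frac t{n(I+1)} .$$
We will choose $t$ so that $0<m\delta\le1$. Define a complex measure on $[-1,1]^m$ by
$$d\nu=e^{-\mathrm it\Lambda}\left[\int_0^{2\pi}e^{\mathrm i\alpha}\prod_{y=1}^m\Big(1+\operatorname{Re}\big(e^{-\mathrm i\alpha}\kappa(\xi_y)\big)\Big)\frac{d\alpha}{2\pi}\right]d\pi^{\otimes m}.$$
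It has three properties.

First, the factors in the product are nonnegative and have mean $1+\delta\cos\alpha$. Hence $\nu$ has total variation norm at most $(1+\delta)^m\le e$.

Second, by the binomial theorem,
$$\int e^{\mathrm it\Lambda}d\nu=\int_0^{2\pi}\cos\alpha\,(1+\delta\cos\alpha)^m\frac{d\alpha}{2\pi}\ge\frac{m\delta}2 .$$

Third, $\nu$ annihilates every monomial $\prod_y\xi_y^{k_y}$ with all $k_y\le I$. Indeed, for fixed $\alpha$ the $y$th coordinate contributes the factor
$$\mathbb E\Big[\eta^{k_y}e^{-\mathrm it\eta/n}\big(1+\tfrac12e^{-\mathrm i\alpha}\kappa+\tfrac12e^{\mathrm i\alpha}\bar\kappa\big)\Big].$$
Its coefficient of $e^{-\mathrm i\alpha}$ is a multiple of $\mathbb E(\eta^{k_y}Q)=0$. The product over $y$ is thus a polynomial in $e^{\mathrm i\alpha}$, and its integral against $e^{\mathrm i\alpha}$ vanishes.

By the second property, either $\int\cos(t\Lambda)\,d\operatorname{Re}\nu$ or $\int\sin(t\Lambda)\,d\operatorname{Im}\nu$ has modulus at least $m\delta/4$. The corresponding real measure has mass zero. It can therefore be written as $a(\Pi_+-\Pi_-)$, with probability laws $\Pi_\pm$ and $0<a\le e/2$.

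Given $\xi$, the probability of any sign array has degree at most $I$ in each $\xi_y$. By the third property, $P_{\Pi_+}=P_{\Pi_-}$. Lemma 2, with $g(x)=t^{-s}\cos tx$ or $g(x)=t^{-s}\sin tx$, gives
$$\text{worst-case MSE}\ \ge c\,(t^{-s}m\delta)^2 .\tag{B.4}$$

If $s\le I+1$, take $t=n(I+1)\arcsin(m^{-1/(I+1)})$. Then $m\delta=1$ and $t\ge1$. Since $m\ge N\sigma^2/(2I)$ and $(2I)^{1/(I+1)}\le2$, we also have $t\le C/h$. So (B.4) is at least $c_sh^{2s}$.

If $s>I+1$, take $t=1$. Then $1\ge m\delta\ge c_s\,m\,n^{-I-1}\ge c_sh^{I+1}$. So (B.4) is at least $c_sh^{2(I+1)}$.

*The second term.* We use moment matching, as in Lepski et al. (1999) and Vinayak et al. (2019). Let $M=mI\ge N\sigma^2/2$ and $\ell=\lceil\log_2(2K)\rceil\le5\log K$. If $\ell>16M$, then $\sigma^2/(N\log K)\le N^{-2}\le h^2$, and the third term dominates. So assume $\ell\le16M$.

Take $\ell$ independent fair signs $\varepsilon_j$ with product $Q$. Put $b=1/(4\sqrt{M\ell})$, and let every $\xi_y$ equal $\eta=b\sum_j\varepsilon_j$. Then $\eta^2\le\ell/(16M)\le1$. Let $\Pi_\pm$ be the law of $\xi$ given $Q=\pm1$.

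Given $\eta$, an array $(v_i)$ of $M$ signs has density $\prod_i(1+\eta v_i)$ relative to the uniform law. Since $\mathbb E(Q\eta^k)=0$ for $k<\ell$, Cauchy–Schwarz and Parseval's identity give
$$\operatorname{TV}(P_{\Pi_+},P_{\Pi_-})^2\le\sum_{k\ge\ell}\binom Mk\big(\mathbb E\,Q\eta^k\big)^2\le\sum_{k\ge\ell}\Big(\frac e{16}\Big)^k\le4^{-\ell}\le\frac1{4K^2}.$$

Choose $t$ so that $tmb/n$ is a right angle. Then $1\le t\le C\sqrt{N\log K}/\sigma$ and $e^{\mathrm it\Lambda}=\mathrm i^\ell Q$. The function $g(x)=t^{-s}\operatorname{Re}(\mathrm i^{-\ell}e^{\mathrm itx})$ has $\mathbb E_\pm g(\Lambda)=\pm t^{-s}$. Lemma 2 gives the second term.

*The first term.* Repeat the proof of Lemma 2 with models that ignore the inner input. Give the outer cubes independent signs, with mean $1/2$ in one case and $1/2+1/(4\sqrt K)$ in the other. These models have zero residual variance.

The Kullback–Leibler divergence between the laws of $K$ such signs is at most $1/12$, so their total variation distance is below $1/2$. For $g=\sin$, the limiting targets differ by $c/\sqrt K$. This gives the bound $c/K$. ∎

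### B.4 Proof of Proposition 7

For the upper bound, let $l=\min\{I,2\}$ and use
$$\widehat V=\frac1K\sum_iY_{i1}Y_{il}-\Big(\frac1K\sum_iY_{i1}\Big)^2 .$$
The second term estimates $(\mathbb EL)^2$ with MSE at most $C/K$. The first has variance at most $1/K$. It is unbiased for $\mathbb EL^2$ if $I\ge2$. If $I=1$, its bias is the mean inner variance of $Y_{i1}$, which is at most $C\sigma^2/N$ by Proposition 3.

For the lower bound, the two families used for the first term in Appendix B.3 have limiting values of $V$ that differ by at least $1/(4\sqrt K)$. This gives $c/K$.

If $I=1$, also apply Lemma 2 with independent fair signs $\xi_y$ under $\Pi_+$ and with $\xi=0$ under $\Pi_-$. Both arrays consist of independent fair signs, while the variances of $\Lambda$ differ by $m/n^2\ge\sigma^2/(2N)$. ∎
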